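\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theo}[lemm]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }%
{\hspace{\stretch{1}}$\Box$\par\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sigmao}{\Sigma_{\mathrm{o}}}
\newcommand{\qi}{q_{\mathrm{I}}}
\newcommand{\early}{\ell_{\mathrm{early}}}
\newcommand{\late}{\ell_{\mathrm{late}}}
\newcommand{\opt}{R^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{A Relative Approximation Scheme for the Risk of\\
Finite-Horizon Interval Prediction\\
in Probabilistic Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observable system is $(i,j)$-predictable if an observer can
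announce every fault between $i$ and $j$ observations in advance and is
never wrong. For a finite probabilistic system and a mission of $H$
observations, we study the smallest probability of being wrong that an
observer can achieve. We give a randomised algorithm that computes this
risk within a factor $1\pm\eps$, however small the risk is, in time
polynomial in the size of the system, $H$, $j$ and $1/\eps$. We also
build a randomised predictor that comes within a factor $1+\eps$ of the
minimal risk and spends polynomial time per observation. No mixing or
observability condition is needed, and the results hold for every
tabulated non-negative loss that first decreases and then increases with
the time of the alarm. This shape matters: if one lead time is removed
from the middle of the interval, approximation within any factor is
NP-hard.
\end{abstract}

\section{Motivation}

An alarm is useful if it leaves enough time to act and does not trigger
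the action needlessly early. Grastien \cite{Gra15} captured both demands
with $(i,j)$-predictability. He showed that, although the observer has
exponentially many belief states, the property depends only on
\emph{pairs} of system states and can be tested in quadratic time.

The property is all or nothing. One misleading behaviour of probability
$10^{-12}$ destroys it, and a model with noisy sensors usually has such
behaviours. For probabilistic systems, an extension proposed in
\cite{Gra15}, the designer needs to know how often the best predictor
fails, and how to obtain a predictor that is nearly as good.

There are two obstacles. First, the best predictor solves a partially
observable decision problem over exponentially many observation
sequences. Second, its probability of failure is meant to be tiny. An
additive error of $10^{-3}$ does not separate a risk of $10^{-6}$ from a
risk of $10^{-9}$, and plain simulation needs about $10^9$ runs to
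exhibit one failure of the latter kind. What is required is a
\emph{relative} error, at a cost that does not grow with the inverse of
the risk.

We obtain such a guarantee for every finite probabilistic system, over a
mission of $H$ observations. The minimal risk has a fully polynomial
randomised approximation scheme (Theorem~\ref{theo::value}), and a
randomised polynomial-time predictor achieves it up to a factor $1+\eps$
(Theorem~\ref{theo::predictor}). Here $H$ and $j$ count in unary, while
probabilities are written in binary. The same theorems cover Bayesian
change detection and bounded-delay diagnosis in hidden Markov models over
a finite horizon. The polynomials have large degree, so these results
settle a question of complexity and do not yet give a practical tool.

The key is a quantitative form of the reduction to pairs of states. It
lets us compress all the ways in which the observer can be confused into
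a formula of polynomial size. We then use this formula to change the
probabilities of the observations so that errors are no longer rare.
The argument depends on the acceptable lead times forming an interval,
and Theorem~\ref{theo::hard} shows that this is no accident.

Section~\ref{sec::prelim} fixes the model and Section~\ref{sec::risk}
defines the risk. The main results are proved in
Section~\ref{sec::solution}, up to a subroutine with additive error that
is supplied in Section~\ref{sec::additive}. Section~\ref{sec::related}
compares them with earlier work.

\section{Preliminaries}
\label{sec::prelim}

\subsection{Probabilistic Discrete Event Systems}

A \emph{system} is a finite state machine
$\langle Q,\Sigma,T,\qi,\Sigmao\rangle$ with states $Q$, events $\Sigma$,
transitions $T\subseteq Q\times\Sigma\times Q$, initial state $\qi$ and
observable events $\Sigmao\subseteq\Sigma$. It need not be deterministic.
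Each transition carries a positive rational probability, and the
probabilities leaving each state sum to one. Every cycle contains an
observable event. Hidden Markov models with finitely many states and
outputs and with rational probabilities are a special case.

The system follows a random infinite path from $\qi$, and the observer
sees its observable events. A sequence $o\in\Sigmao^*$ also denotes the
event that the observations begin with $o$, and $\E[X;o]$ is the
expectation of $X$ multiplied by the indicator of this event. The empty
sequence is $\Lambda$, and $o\sqsubseteq o'$ means that $o$ is a prefix
of $o'$.

\subsection{Faults}

A set $F\subseteq Q\setminus\{\qi\}$ of states is faulty, and no
transition leaves $F$. The \emph{fault date} $\varphi$ of a path is $t$
if $F$ is entered by the $t$th observable event. It is $t+\frac12$ if $F$
is entered by an unobservable event after exactly $t$ observations, and
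$\infty$ if $F$ is never entered.

Let $1\le i\le j$ be integers. Call $o$ \emph{conclusive} if every path
whose observations begin with $o$ satisfies $i\le\varphi-|o|\le j$. With
the half-integer convention, these are exactly the sequences on which a
predictor in the sense of \cite{Gra15} may return an interval contained
in $(i,j)$. The system is therefore \emph{$(i,j)$-predictable} iff the
observations of every faulty path have a conclusive prefix.

\section{$(i,j)$-Risk}
\label{sec::risk}

\subsection{Risk}

Fix a mission length $H\ge1$.

\begin{defi}
A \emph{predictor} is a procedure, possibly randomised, that after
$t=0,\dots,H-1$ observations either raises the alarm or waits. Its
\emph{alarm time} $\tau$ is the first $t$ at which it raises the alarm,
and $H$ if there is none.
\end{defi}

\begin{defi}
A \emph{loss} is a function $\ell(t,\varphi)$, for $0\le t\le H$, with
non-negative rational values. It is \emph{two-sided} if
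$\ell=\early+\late$, where both parts are non-negative, $\early$ is
non-increasing in $t$, and $\late$ is non-decreasing in $t$. The
\emph{risk} of a predictor is $\E[\ell(\tau,\varphi)]$, and $\opt$ is the
minimal risk.
\end{defi}

The minimum is attained by a deterministic predictor, since every
predictor is a mixture of the finitely many deterministic ones. A loss
that, for each $\varphi$, first decreases and then increases in $t$ is
two-sided. By moving $\early(H,\varphi)$ into $\late$ we assume
$\early(H,\varphi)=0$.

Losses are given as tables, with one row for each $t$, one column for
each date up to some bound, and a last column for all later dates,
including $\infty$. The \emph{input size} is the bit size of the system
and of the tables. In particular it is at least $H$.

\begin{defi}
The \emph{$(i,j)$-risk} $\opt_H(i,j)$ is the minimal risk for the loss
\[
 \early(t,\varphi)=\mathbf 1[\,t<H\text{ and }\varphi-t>j\,],
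 \qquad
 \late(t,\varphi)=\mathbf 1[\,\varphi-t<i\,].
\]
\end{defi}

Thus a false alarm counts as early, and silence counts as late if the
last moment for the alarm fell within the mission. The tables need the
dates up to $H+j$.

\begin{lemm}\label{lemm::zero}
The system is $(i,j)$-predictable iff $\opt_H(i,j)=0$ for all $H$.
\end{lemm}

\begin{proof}
If the system is predictable, raise the alarm at the first conclusive
sequence. Such an alarm is neither early nor late. If a faulty path gets
no alarm before $H$, its conclusive prefixes have length at least $H$, so
$\varphi\ge H+i$ and there is no loss.

Conversely, take a faulty path, some $H>\varphi$, and a deterministic
predictor of risk zero. The loss depends on a finite prefix of the path,
and finite paths have positive probability, so the loss is zero on every
path. The predictor must then raise the alarm on the chosen path, and the
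sequence at which it does so is conclusive.
\end{proof}

\subsection{Discussion}

Consider a system that, with probability $1-\rho$, emits $c$ forever and
never fails. With probability $\rho$ it first emits a warning $d$ and
then $c$ forever; the fault comes with the first, second or third $c$,
with probabilities $0.4$, $0.3$ and $0.3$. For $H\ge4$ the risks for
$(1,1)$, $(1,2)$ and $(1,3)$ are $0.6\rho$, $0.3\rho$ and $0$.
Predictability only tells the last case from the other two. An additive
error larger than $\rho$ tells nothing at all: within such an error, the
predictor that stays silent is optimal.

Other losses express other requirements. Early and late alarms may have
very different weights. The loss
$\mathbf 1[t<\varphi]+\mathbf 1[t>\varphi+k]$ describes diagnosis within
$k$ observations. The loss $\mathbf 1[t<\varphi]+\lambda\max(0,t-\varphi)$
is the criterion of Bayesian change detection \cite{Shi63}. All of these
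are two-sided.

\section{Solving Probabilistic Interval Prediction Problems}
\label{sec::solution}

Until Section~\ref{sec::limits} the loss is an arbitrary two-sided loss.

\subsection{Characterisation of the Risk}

For $o$ of length $t<H$, the costs of raising the alarm and of waiting
one step are
\[
 a(o)=\E[\early(t,\varphi);o],\qquad
 b(o)=\E[\late(t+1,\varphi)-\late(t,\varphi);o].
\]
Both are non-negative. We set $a(o)=b(o)=0$ when $|o|=H$, and
$c_0=\E[\late(0,\varphi)]$. Sums over $e$ range over $\Sigmao$. Since
$\early$ is non-increasing,
\begin{equation}\label{eq::super}
 a(o)\ \ge\ \sum_e a(oe)\qquad(|o|<H).
\end{equation}

Given a predictor fed with $o$, let $x(o)$ be the probability that its
first alarm comes at $o$, and $w(o)$ the probability that it waits at $o$
and at all its prefixes. We have
\[
 \ell(\tau,\varphi)=\late(0,\varphi)
 +\sum_{t<\tau}\big(\late(t+1,\varphi)-\late(t,\varphi)\big)
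 +\early(\tau,\varphi).
\]
Given $o$, the decisions taken up to $o$ are independent of $\varphi$.
The risk therefore equals
\begin{equation}\label{eq::risk}
 c_0+\sum_{|o|<H}\big(x(o)a(o)+w(o)b(o)\big).
\end{equation}
By backward induction $\opt=c_0+R(\Lambda)$, where $R(o)=0$ for $|o|=H$
and otherwise
\begin{equation}\label{eq::bellman}
 R(o)=\min\Big(a(o),\ b(o)+\sum_e R(oe)\Big).
\end{equation}

\begin{defi}
The \emph{confusion} at $o$ is $m(o)=\min(a(o),b(o))$. The \emph{total
confusion} from $o$ is $C(o)=\sum_{o'\sqsupseteq o,\ |o'|<H}m(o')$.
\end{defi}

\begin{lemm}\label{lemm::confusion}
Equation~(\ref{eq::bellman}) remains true with $m(o)$ in place of $b(o)$.
For $|o|\le t<H$,
\[
 \sum_{o'\sqsupseteq o,\ |o'|=t}m(o')\ \le\ R(o)\ \le\ C(o).
\]
In particular $C(o)/H\le R(o)\le C(o)$.
\end{lemm}

\begin{proof}
If $m(o)\ne b(o)$ then $b(o)>m(o)=a(o)$, and both versions of the
right-hand side of (\ref{eq::bellman}) equal $a(o)$. This proves the
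first claim, which gives $m(o)\le R(o)$ and, by induction,
$R(o)\le C(o)$.

By (\ref{eq::super}), $a(o)\ge\sum_e a(oe)\ge\sum_eR(oe)$. Both arguments
of the minimum in (\ref{eq::bellman}) are thus at least $\sum_eR(oe)$,
and so is $R(o)$. Iterate this inequality down to length $t$ and apply
$R(o')\ge m(o')$. The last claim follows by summing over $t$.
\end{proof}

\subsection{Compressing the Confusion}

The total confusion has exponentially many summands. We now replace it
by a short formula.

An \emph{extended state} consists of the state of the system just after
an observation (or at the start), the number $t\le H$ of observations so
far, and the fault date if it is at most $t$. Their number $n$ is
polynomial. Let $M_e[p,q]$ be the probability of moving from extended
state $p$ to extended state $q$ by unobservable events followed by $e$.
Define row vectors by letting $v(\Lambda)$ indicate the initial extended
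state and $v(oe)=v(o)M_e$. By the Markov property there are non-negative
column vectors $\alpha$ and $\beta$ with
\[
 a(o)=v(o)\alpha,\qquad b(o)=v(o)\beta .
\]
The unobservable transitions form an acyclic graph and the tables are
finite, so $M_e$, $\alpha$, $\beta$ and $c_0$ are computed exactly in
polynomial time by dynamic programming.

Let $d$ be a common denominator of the entries of the $M_e$, $\alpha$ and
$\beta$, of polynomial bit length, and let $B=\lceil H\log_2d\rceil$. Call
a vector \emph{admissible} if its entries lie in $\{0\}\cup[2^{-B},1]$.
Every $v(o)$ with $|o|\le H$ is admissible. Moreover $a(o)$, $b(o)$ and
$R(o)$ are integer multiples of $d^{-H-1}$.

A \emph{term} is a function $g(v)=\min(v\alpha',v\beta')$ with
$\alpha',\beta'\ge0$. If $g$ is a term, so are its positive multiples and
$v\mapsto g(vM_e)$. The next lemma says that a term is governed by pairs
of states. It plays the role that the two-state description of the
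optimal predictor plays in \cite{Gra15}.

\begin{lemm}\label{lemm::pairs}
For every $v\ge0$,
\[
 \max_{p,q}\min(v_p\alpha'_p,v_q\beta'_q)\ \le\
 \min(v\alpha',v\beta')\ \le\
 \sum_{p,q}\min(v_p\alpha'_p,v_q\beta'_q).
\]
\end{lemm}

\begin{proof}
The first inequality is monotonicity. For the second, apply
$\min(x+x',y)\le\min(x,y)+\min(x',y)$, valid for non-negative numbers, to
each argument in turn.
\end{proof}

Up to scaling, a pair sees $v$ only through the ratio $v_q/v_p$, which
has polynomially many orders of magnitude. This allows us to bound the
importance of a term for all $v$ at once.

Let $G=g_1+\dots+g_\nu$, where $g_k(v)=\min(v\alpha_k,v\beta_k)$. For
extended states $p,q$ and for $r\in\{2^{-B},2^{-B+1},\dots,2^B\}$ put
\[
 g_k^{pqr}=\min(\alpha_{k,p},\,r\beta_{k,q}),\qquad
 s_k=2\sum_{p,q,r}\frac{g_k^{pqr}}{\sum_l g_l^{pqr}},
\]
with $0/0=0$. Then $\sum_ks_k\le S$, where $S=2n^2(2B+1)$ does not depend
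on $\nu$. For an integer $K\ge1$, let $\pi_k$ be the least power of two
that is at least $\min(1,Ks_k+1/\nu)$. The procedure
$\mathrm{Sample}(G,K)$ keeps each $g_k$ independently with probability
$\pi_k$ and returns the sum of $g_k/\pi_k$ over the terms kept.

\begin{lemm}\label{lemm::sample}
Let $G'=\mathrm{Sample}(G,K)$. For each admissible $v$ and $0<\delta\le1$,
\[
 \Pr\big[\,|G'(v)-G(v)|>\delta G(v)\,\big]\ \le\ 2\exp(-\delta^2K/3).
\]
The probability that more than $4(KS+1)$ terms are kept is at most
$\exp(-K/3)$.
\end{lemm}

\begin{proof}
For each pair with $v_p,v_q>0$, choose $r=r(p,q)$ with
$r\le v_q/v_p<2r$. For every $l$,
\[
 v_p\,g_l^{pqr}\ \le\ \min(v_p\alpha_{l,p},v_q\beta_{l,q})\ \le\
 2v_p\,g_l^{pqr}.
\]
By Lemma~\ref{lemm::pairs}, $G(v)\ge v_p\sum_lg_l^{pqr}$ for each such
pair, and $g_k(v)$ is at most the sum of $2v_pg_k^{pqr}$ over these pairs.
Hence $g_k(v)\le s_kG(v)$.

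The mean of $G'(v)$ is $G(v)$. Terms with $\pi_k=1$ are not random. Every
other term has $\pi_k\ge Ks_k$ and so contributes an independent variable
with values in $[0,G(v)/K]$. The first claim is now the Chernoff bound.
So is the second, because $\sum_k\pi_k\le2(KS+1)$.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE {\bf Input}: $(M_e)_{e\in\Sigmao}$, $\alpha$, $\beta$, $H$, and a
failure probability $\gamma$
\STATE $\delta:=1/(4H)$;\quad
$K:=48H^2\lceil\log_2(3H|\Sigmao|^H/\gamma)\rceil$;\quad $W_H:=0$
\FOR{$t:=H-1$ down to $0$}
 \STATE $G_t(v):=\min(v\alpha,v\beta)+\sum_eW_{t+1}(vM_e)$, stored as a
 list of terms
 \STATE $W_t:=\mathrm{Sample}(G_t,K)/(1-\delta)$
 \IF{$W_t$ has more than $4(KS+1)$ terms}
  \STATE {\bf return} $W_0=\dots=W_H=0$
 \ENDIF
\ENDFOR
\STATE {\bf return} $W_0,\dots,W_H$
\end{algorithmic}
\caption{Compressing the total confusion.}
\label{algo::compress}
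\end{algorithm}

Algorithm~\ref{algo::compress} applies this procedure backwards in time.
We write $W(o)=W_{|o|}(v(o))$.

\begin{lemm}\label{lemm::compress}
Algorithm~\ref{algo::compress} runs in time polynomial in the input size
and $\log(1/\gamma)$, and $W(o)$ can then be evaluated exactly within such
a bound. On every run, $C(o)=0$ implies $W(o)=0$. With probability at
least $1-\gamma$, all $o$ with $|o|<H$ satisfy
\begin{equation}\label{eq::W}
 m(o)+\sum_eW(oe)\ \le\ W(o)\ \le\ 2C(o).
\end{equation}
\end{lemm}

\begin{proof}
All lists have polynomial length. Each term of $W_t$ has the form
$c\min(vM\alpha,vM\beta)$, where $M$ is a product of fewer than $H-t$
matrices $M_e$ and $c$ is a product of at most $H$ factors
$1/(\pi_k(1-\delta))$. Each $1/\pi_k$ is a power of two between $1$ and
$\nu$, so all numbers have polynomial length. At $v(o)$ such a term is a
multiple of a summand of $C(o)$, which proves the second claim.

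At step $t$, condition on $G_t$ and apply Lemma~\ref{lemm::sample} to the
at most $|\Sigmao|^H$ vectors $v(o)$ with $|o|=t$. The probability that
one of its conclusions fails is at most
$3|\Sigmao|^H\exp(-\delta^2K/3)\le\gamma/H$. If no step fails, then for
all $o$
\[
 m(o)+\sum_eW(oe)\ \le\ W(o)\ \le\
 \frac{1+\delta}{1-\delta}\Big(m(o)+\sum_eW(oe)\Big).
\]
Induction gives
$W(o)\le\big(\frac{1+\delta}{1-\delta}\big)^HC(o)\le\exp(2/3)\,C(o)
\le2C(o)$.
\end{proof}

By Lemma~\ref{lemm::confusion} and induction, (\ref{eq::W}) implies
\begin{equation}\label{eq::ratio}
 R(o)\ \le\ W(o)\ \le\ 2H\,R(o).
\end{equation}

\subsection{Computing the Risk}

It remains to remove the factor $2H$. The left inequality of (\ref{eq::W})
lets us read $W$ as a new law for the observations, under which the
minimal cost is at least $1/(2H)$.

A \emph{stopping problem} is a finite rooted tree with a probability
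distribution on the children of each inner node and a payoff
$Z(x)\in[0,1]$ at each node. A player follows a random path down from a
node $x$, stops at a leaf at the latest, and collects the payoff there.
The best expected payoff is the \emph{value} $V(x)$. A \emph{simulator}
takes a node, returns its payoff, and either reports a leaf or returns a
fresh random child. The following lemma is proved in
Section~\ref{sec::additive}.

\begin{lemm}\label{lemm::additive}
Let $0<\eta,\gamma<1$. Given a simulator for a stopping problem of height
at most $N$ with rational payoffs, and a node $x$, one can estimate $V(x)$
within additive error $\eta$, with probability at least $1-\gamma$, using
a number of simulator calls and bit operations polynomial in $N$,
$1/\eta$, $\log(1/\gamma)$ and the bit length of nodes and payoffs.
\end{lemm}

Suppose that (\ref{eq::W}) holds. The \emph{rescaled problem} has as inner
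nodes the sequences $o$ with $W(o)>0$. The payoff at $o$ is
$\max(0,1-a(o)/W(o))$. From $o$ the path moves
\begin{itemize}
\item to $oe$ with probability $W(oe)/W(o)$,
\item to a leaf of payoff $0$ with probability $m(o)/W(o)$, and
\item to a leaf of payoff $1$ with the remaining probability.
\end{itemize}
This tree has height at most $H$. By Lemma~\ref{lemm::compress} its
payoffs and probabilities can be computed exactly in polynomial time, so
we can simulate it.

\begin{lemm}\label{lemm::rescale}
In the rescaled problem, $V(o)=1-R(o)/W(o)$.
\end{lemm}

\begin{proof}
By (\ref{eq::ratio}), $R(oe)=0$ whenever $W(oe)=0$. Backward induction
therefore gives
\[
 W(o)\,(1-V(o))=\min\Big(W(o),\ a(o),\ m(o)+\sum_eR(oe)\Big).
\]
The right-hand side is $\min(W(o),R(o))$ by Lemma~\ref{lemm::confusion},
and this is $R(o)$ by (\ref{eq::ratio}).
\end{proof}

\begin{theo}\label{theo::value}
There is a randomised algorithm that, given a system, a tabulated
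two-sided loss over a finite horizon, and $\eps,\gamma\in(0,1)$, returns a
number between $(1-\eps)\opt$ and $(1+\eps)\opt$ with probability at least
$1-\gamma$. Its running time is polynomial in the input size, $1/\eps$ and
$\log(1/\gamma)$. The same holds for $R(o)$, for any given $o$; if
$R(o)=0$, the answer is always $0$.
\end{theo}

\begin{proof}
Run Algorithm~\ref{algo::compress} with failure probability $\gamma/2$. If
$W(o)=0$, return $0$. Otherwise apply Lemma~\ref{lemm::additive} to the
rescaled problem, with $\eta=\eps/(2H)$ and failure probability
$\gamma/2$. Given its estimate $\hat V$, return $W(o)(1-\hat V)$. (If the
simulator meets a violation of the left inequality of (\ref{eq::W}),
return $0$.)

If neither step fails, Lemma~\ref{lemm::rescale} and (\ref{eq::ratio})
bound the error by $\eta W(o)\le\eps R(o)$. If $R(o)=0$ then $C(o)=0$, so
$W(o)=0$ on every run. For $\opt$, take $o=\Lambda$ and add $c_0\ge0$.
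\end{proof}

\subsection{Building a Near-Optimal Predictor}

A factor of two can be achieved by a predictor that only maintains the
vector $v(o)$. It follows the cost-balancing idea of Levi et al.\
\cite{LPRS07}.

\begin{lemm}\label{lemm::two}
For a two-sided loss, the predictor that raises the alarm at $o$ with
probability $b(o)/(a(o)+b(o))$, and surely if $a(o)=b(o)=0$, has risk at
most $2\opt$.
\end{lemm}

\begin{proof}
This predictor satisfies $x(o)a(o)=w(o)b(o)$. Let
$\Phi(o)=\sum_{o'\sqsupseteq o,\ |o'|<H}x(o')a(o')$. By (\ref{eq::risk})
the risk is $c_0+2\Phi(\Lambda)$. Backward induction with
(\ref{eq::super}) gives
\[
 \Phi(o)\ \le\ x(o)a(o)+w(o)\sum_ea(oe)\ \le\ (x(o)+w(o))\,a(o),
\]
so $\Phi(o)\le a(o)$. Also
$\Phi(o)=w(o)b(o)+\sum_e\Phi(oe)\le b(o)+\sum_e\Phi(oe)$. Comparison with
(\ref{eq::bellman}) yields $\Phi\le R$.
\end{proof}

\begin{theo}\label{theo::predictor}
Given a system, a tabulated two-sided loss over a finite horizon, and
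$\eps\in(0,1)$, one can run a randomised predictor whose risk is at most
$(1+\eps)\opt$ and whose time per observation is polynomial in the input
size and $1/\eps$.
\end{theo}

\begin{proof}
At $o$, use Theorem~\ref{theo::value} with accuracy $\eps/5$ and divide
the answer by $1-\eps/5$. This gives $\hat R$ with
$R(o)\le\hat R\le(1+\eps/2)R(o)$, except with probability $\gamma$. Raise
the alarm iff $a(o)\le\hat R$.

Consider first the ideal predictor in which each failed estimate is
replaced by $R(o)$. When it raises the alarm, $a(o)\le(1+\eps/2)R(o)$.
When it waits, $a(o)>R(o)$, and hence $R(o)=b(o)+\sum_eR(oe)$. By backward
induction in (\ref{eq::risk}), its risk is at most
$c_0+(1+\eps/2)R(\Lambda)$.

If $R(\Lambda)=0$, then $C(\Lambda)=0$ and every $R(o)$ is $0$, so no
estimate fails. Otherwise $R(\Lambda)\ge d^{-H-1}$. Let $\ell_{\max}\ge1$
bound the loss and choose $\gamma=\eps\,d^{-H-1}/(2H\ell_{\max})$, so that
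$\log(1/\gamma)$ is polynomial. The real and ideal predictors differ with
probability at most $H\gamma$. This adds at most $\eps R(\Lambda)/2$ to the
risk.
\end{proof}

\subsection{Consequences and Limits}
\label{sec::limits}

A specification often bounds the two kinds of error separately, by
positive rationals $p_{\mathrm{early}}$ and $p_{\mathrm{late}}$. It can be
met iff the quantity
\[
 s^\star=\min_{\text{predictors}}\ \max\left(
 \frac{\E[\early(\tau,\varphi)]}{p_{\mathrm{early}}},\
 \frac{\E[\late(\tau,\varphi)]}{p_{\mathrm{late}}}\right)
\]
is at most $1$.

\begin{coro}
The quantity $s^\star$ can be approximated with the guarantees of
Theorem~\ref{theo::value}, the two bounds being part of the input and
written in binary.
\end{coro}

\begin{proof}
Let $f(z)$ be the minimal risk for the two-sided loss
$z\early/p_{\mathrm{early}}+(1-z)\late/p_{\mathrm{late}}$. By the minimax
theorem, $s^\star=\max_{z\in[0,1]}f(z)$. The function $f$ is concave and
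non-negative. If a maximiser $z^\star$ is at least $1/2$, the largest
multiple $z\le z^\star$ of $1/k$ has
$f(z)\ge(z/z^\star)s^\star\ge(1-2/k)s^\star$. The other case is symmetric.
It thus suffices to approximate $f$ at $O(1/\eps)$ points.
\end{proof}

For an unbounded mission, let $\opt_\infty(i,j)$ be the infimum
probability that the alarm is early or late, or that a fault occurs and no
alarm is ever raised. Call a state \emph{settled} if it is faulty or cannot
reach $F$. Let $\Theta\ge1$ be an integer that bounds, from every state,
the expected number of observations until the state just after an
observation is settled. The least such $\Theta$ is found by solving a
linear system; it can be exponential in the size of the system.

\begin{coro}
With probability at least $1-\gamma$, $\opt_\infty(i,j)$ can be
approximated within a factor $1\pm\eps$ in time polynomial in the size of
the system, $j$, $\Theta$, $1/\eps$ and $\log(1/\gamma)$.
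\end{coro}

\begin{proof}
Truncating a predictor at $H$ does not increase its loss. Extending a
predictor by silence adds a loss only if $H<\varphi<\infty$. By Markov's
inequality, applied to successive blocks of $2\Theta$ observations,
\[
 \opt_H(i,j)\ \le\ \opt_\infty(i,j)\ \le\
 \opt_H(i,j)+2^{-\lfloor H/(2\Theta)\rfloor}.
\]
If all the $\opt_H(i,j)$ vanish, so does $\opt_\infty(i,j)$.

Otherwise, by Lemma~\ref{lemm::confusion}, $c_0>0$ or some $o$ has
$a(o)>0$ and $b(o)>0$. The latter means that $o$ can lead to two
non-faulty states, not necessarily distinct: one from which the remaining
time to the fault can exceed $j$, and one from which it can be $i$ or
$i+\frac12$. By removing cycles from the sequence of pairs of states we
may assume $|o|<|Q|^2$. Hence $\opt_{|Q|^2}(i,j)$ is positive. It is then
at least $2^{-\kappa}$ for a known $\kappa$ polynomial in the size of the
system and $j$. Apply Theorem~\ref{theo::value} with accuracy $\eps/2$ and
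$H=2\Theta\lceil\kappa+\log_2(2/\eps)\rceil$.
\end{proof}

The next theorem shows that both the approximation and the restriction on
the loss are needed.

\begin{theo}\label{theo::hard}
\begin{enumerate}
\item Computing $\opt_H(1,1)$ exactly is \#P-hard. Approximating it within
a factor $1\pm\eps$ is at least as hard as approximating, within the same
factor, the number of words of a given unary length accepted by a
non-deterministic automaton.
\item Let the loss be $0$ if
$\varphi-t\in\{1,\dots,2k+1\}\setminus\{k+1\}$ and $1$ otherwise, with $k$
part of the input. Deciding whether $\opt>0$ is NP-hard. Hence, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm
approximates this risk within any factor.
\end{enumerate}
\end{theo}

\begin{proof}
1. Take a complete non-deterministic automaton over $\{0,1\}$ with $s$
states and one initial state. Let $L$ be its set of accepted words of
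length $h$, and let $\rho=(2s)^{-h}/2$. The system starts with an
unobservable choice. With probability $\rho$ it emits $h$ uniform bits,
then ``!'', and fails with the next observable event. Otherwise it never
fails: it follows $h$ uniformly chosen transitions of the automaton,
emitting their labels, and then emits ``!'' if it is in an accepting state
and ``?'' if not. Afterwards both branches emit $\#$ forever. Let $H=h+2$.

For $u\in\{0,1\}^h$ we have $b(u!)=\rho2^{-h}$. Also $a(u!)\ge\rho$ if
$u\in L$, and $a(u!)=0$ otherwise. By Lemma~\ref{lemm::confusion} the
minimal risk is at least $\rho2^{-h}|L|$. Raising the alarm exactly after
$u!$ with $u\notin L$ attains this bound. Computing $|L|$ is \#P-hard,
since it includes counting the models of a formula in disjunctive normal
form.

2. Take a formula in conjunctive normal form with $h$ variables and
clauses $1,\dots,k$, and add two clauses $0$ and $k+1$ that are always
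true. The system silently picks a uniform $c\in\{0,\dots,k+1\}$ and emits
a uniform assignment $u$. If $u$ falsifies clause $c$, it resets $c$ to
$0$. It then emits $\#$ forever and fails at date $h+k+1+c$. Let
$H=h+k+1$.

The observations reveal only $u$. The values of $c$ that are then possible
are the clauses satisfied by $u$. To have no loss for $c=0$ and $c=k+1$,
the alarm time must be $h+c'$ with $1\le c'\le k$. For such an alarm the
lead time $k+1+c-c'$ lies in $\{1,\dots,2k+1\}$, and there is a loss iff
$c=c'$. So zero risk is achievable iff every $u$ falsifies some clause.
\end{proof}

\section{Additive Estimation of a Stopping Value}
\label{sec::additive}

This section proves Lemma~\ref{lemm::additive}. It does not depend on the
previous sections, and its notation is local.

We build upper approximations of $V$ whose errors $\theta_k=(7/8)^k$
decrease geometrically. Each is sampled by calling the earlier ones along
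random paths. Calling them at every node would multiply the cost by the
height of the tree at each level. We therefore first thin out the nodes at
which stopping is considered.

\subsection{Probes and Pools}

Let $X_0=x,X_1,\dots$ be the random path from $x$ to a leaf, and write
$Pf(x)=\E f(X_1)$. Then $V=\max(Z,PV)$ at inner nodes and $V=Z$ at leaves.

Let $J$ be least with $\theta_J\le\eta/5$, and let
$L=\lceil1/\theta_J\rceil$. Round the payoffs down to multiples of $1/L$,
which lowers $V$ by at most $\theta_J$. Then replace each inner node $x$ by
a chain $x^0,\dots,x^L$ with payoffs $(1-l/L)Z(x)$, followed by the
children of $x$. The value at $x^l$ is $\max((1-l/L)Z(x),PV(x))$, which is
$V(x)$ for $l=0$. From now on we work on this tree and write $N$ for its
height, which is still polynomial. For every $\theta\ge\theta_J$,
\begin{equation}\label{eq::slow}
 V-PV\le\theta\quad\text{at inner nodes.}
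\end{equation}
Below, $\theta$ is always one of $\theta_0,\dots,\theta_J$.

A \emph{probe} is a randomised procedure applied to a node. Each call uses
fresh randomness, including its own calls to the simulator. Its
\emph{cost} at a node is its expected number of simulator calls, arithmetic
operations and coin tosses. A stopping time $\tau$ may use private
randomness, such as the results of probes applied to the nodes visited so
far. The event $\tau\ge t$ is determined before $X_t$ is probed. Hence, if
a quantity $I_t$ produced by probing $X_t$ has mean $f(X_t)$, then
\[
 \E\sum_{t\le\tau}I_t=\E\sum_{t\le\tau}f(X_t).
\]
We use this identity freely.

The \emph{drop} of $\tau$ is $D(\tau)=V(x)-\E V(X_\tau)\ge0$. For a function
$f\ge0$ on nodes, define
\[
 \|f\|_\theta=\sup_{x,\tau}\
 \frac{\E\sum_{t\le\tau}f(X_t)}{1+D(\tau)/\theta}.
\]
This norm is monotone and subadditive in $f$, and non-decreasing in
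$\theta$. Also $\|1\|_\theta\le N+1$.

\begin{defi}
A \emph{$\theta$-approximation of cost $K$}, where $K\ge N+1$, consists of
\begin{itemize}
\item a function $U$ with $V\le U\le V+\theta$ such that $y=U-PU$ is
non-negative at inner nodes (we put $y=0$ at leaves);
\item a probe $\hat U$ with mean $U$, variance at most $\theta^2$, and cost
at most $K$ at each node;
\item a probe $Y\ge0$ with mean $y$ and variance at most $2\theta y$, whose
cost has $\theta$-norm at most $K$.
\end{itemize}
\end{defi}

By (\ref{eq::slow}), $y\le2\theta$. For stopping times $\tau\le\sigma$,
\begin{equation}\label{eq::doob}
 \E\sum_{\tau\le t<\sigma}y(X_t)=\E[U(X_\tau)-U(X_\sigma)],
 \quad\text{which is within $\theta$ of }D(\sigma)-D(\tau).
\end{equation}
In particular $\|y\|_\theta\le3\theta$.

\begin{defi}
A \emph{pool} is a probe that \emph{selects} node $x$ with some probability
$p(x)$, equal to $1$ at leaves. Let $V^p$ be the value when the pool is
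applied along the path and only selected nodes may be used for stopping.
The \emph{deficit} of the pool is $\max_x(V(x)-V^p(x))$. Its
\emph{$\theta$-size} is $\|p\|_\theta$, and its \emph{$\theta$-cost} is the
$\theta$-norm of its cost.
\end{defi}

The \emph{optimal rule} of a pool stops at the first selected node that is
a leaf or has $Z\ge PV^p$. It attains $V^p$, and private randomness does
not help. If the deficit is $\lambda$, this rule $\tau$ satisfies
\begin{equation}\label{eq::pool}
 (V-Z)(X_\tau)\le\lambda,\qquad D(\tau)\le\lambda .
\end{equation}

\subsection{Thinning a Pool}

A node can be skipped if an equally good one is very likely to come soon.
The next lemma makes this precise. All constants in $O(\cdot)$ are
absolute.

\begin{lemm}\label{lemm::thin}
Suppose we have a $\theta$-approximation of cost $K$, and a pool of deficit
$\lambda\le\theta$, $\theta$-size at most an integer $M$, and $\theta$-cost
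at most $K'$. For each integer $r\ge30$ we can build a pool of deficit at
most $\lambda+30\theta/r$, $\theta$-size at most $9r^2$, and $\theta$-cost
$O(M^4r^3(K+K'))$.
\end{lemm}

\begin{proof}
\emph{Labels.} Apply the given pool $p$ to the node. If the node is
selected, let $\bar U$ be the average of $(Mr)^2$ copies of $\hat U$, so
that $\E|\bar U-U|\le\theta/(Mr)$. If moreover
$\bar U-Z\in[-\theta,3\theta)$, the node receives the label
$\lfloor r(\bar U-Z)/\theta\rfloor$. There are $4r$ labels. The cost of
labelling has $\theta$-norm $O(K'+M^3r^2K)$.

\emph{Ticks.} A leaf always ticks. At an inner node, draw $Y$ and tick with
probability $Y/(Y+\theta)$. We have $\E[Y(Y+\theta)]\le5\theta y$, so by
the Cauchy--Schwarz inequality the probability of a tick is at least
$y/(5\theta)$. It is also at most $y/\theta$. The lower bound has the
following consequence.
\begin{quote}
$(*)$ If ticks are drawn along the path, at most until the first one
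occurs, then the expected sum of $y$ over the nodes where they are drawn is
at most $5\theta\Pr[\text{a tick occurs}]$.
\end{quote}

\emph{The new pool.} A \emph{trial} from a node with label $l$ draws a tick
at that node, moves to a random child, draws its label and then its tick,
and so on. It fails at the first tick, unless it has succeeded earlier by
meeting label $l$ again. The new pool $p'$ selects a node if it is a leaf,
or if it receives a label and at least one of $r$ independent trials from
it fails.

\emph{Cost.} By $(*)$ and (\ref{eq::doob}), the end of a trial has drop at
most $6\theta$. A trial thus has expected cost $O(K'+M^3r^2K)$. Trials start
from $x$ with probability at most $p(x)$, and $\|p\|_\theta\le M$. The bound
on the $\theta$-cost follows.

\emph{Size.} Let $f(x)$ be the probability that $x$ receives a label and
one given trial from it fails. Then $p'\le\mathbf 1_{\text{leaf}}+rf$. Fix a
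stopping time $\tau$, and mark the whole path with fresh labels and ticks.
Cut it into blocks, each ending at a tick. Given the history up to $X_t$,
$f(X_t)$ is the probability that $X_t$ has a label which does not recur
later in its block. A block contains at most $4r$ such nodes. The expected
number of blocks that meet $[0,\tau]$ is at most
\[
 1+\E\sum_{t<\tau}y(X_t)/\theta\ \le\ 2+D(\tau)/\theta .
\]
Hence $\|f\|_\theta\le8r$ and $\|p'\|_\theta\le1+8r^2\le9r^2$.

\emph{Deficit.} Let $\lambda'$ be the deficit of $p'$. Apply $p'$ along the
path, and let $\tau$ be the optimal rule of $p$, based on the selections by
$p$ made inside $p'$. Consider the following strategy. If $X_\tau$ has no
label, \emph{abandon} at $\tau$. If it has label $l$, then from time $\tau$
on, \emph{stop} at a node if it has label $l$ and is selected by $p'$;
otherwise draw a fresh tick there and abandon if it occurs. Let $\sigma$ be
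the time at which we stop or abandon.

After abandoning at an inner node, move to the next node and follow the
optimal rule of $p'$; at a leaf, collect its payoff. By (\ref{eq::slow}) the
conditional expected payoff is at least $U(X_\sigma)-2\theta-\lambda'$. The
whole strategy collects payoffs only at nodes selected by $p'$, so it earns
at most $V^{p'}(x)$.

Consider a node with label $l$ reached between $\tau$ and $\sigma$, and let
$q$ be the probability that a trial from it fails. We stop there with
probability $1-(1-q)^r$. With probability $q(1-q)^r$ we do not stop there
and abandon before the next label $l$. The second probability is at most
$1/r$ times the first. Summing over these nodes, we abandon at a tick with
probability at most $1/r$. Then $(*)$, (\ref{eq::doob}) and (\ref{eq::pool})
give
\[
 \E[U(X_\tau)-U(X_\sigma)]\le5\theta/r,\qquad D(\sigma)\le3\theta .
\]

Let $\Xi$ be the sum of $|\bar U-U|$ over the nodes selected by $p$ up to
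time $\sigma$. Then $\E\Xi\le4M\cdot\theta/(Mr)=4\theta/r$. By
(\ref{eq::pool}), $0\le(U-Z)(X_\tau)\le2\theta$, so $X_\tau$ lacks a label
only if $\Xi\ge\theta$. This has probability at most $4/r$, and the total
probability of abandoning is at most $5/r$. If we stop, the equality of the
labels gives
\[
 (U-Z)(X_\sigma)\ \le\ (U-Z)(X_\tau)+\theta/r+\Xi .
\]
The right-hand side is non-negative in all cases. Therefore
\begin{align*}
 V^{p'}(x)&\ \ge\ \E\big[U(X_\sigma)-(U-Z)(X_\tau)-\theta/r-\Xi\big]
 -5(2\theta+\lambda')/r\\
 &\ \ge\ V^p(x)-(20\theta+5\lambda')/r .
\end{align*}
So $\lambda'\le\lambda+(20\theta+5\lambda')/r$. As $\lambda\le\theta$ and
$r\ge30$, this gives first $\lambda'\le2\theta$ and then
$\lambda'\le\lambda+30\theta/r$.
\end{proof}

\subsection{Refining an Approximation}

The refinement is a damped and sampled version of the dual iteration of
Chen and Glasserman \cite{CG07}.

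\begin{lemm}\label{lemm::refine}
Suppose we have a $\theta$-approximation of cost $K$, and a pool of deficit
at most $\theta/10$, $\theta$-size at most an integer $M$, and
$\theta$-cost at most $K'$. Then we can build a $(7\theta/8)$-approximation
of cost $O(M^4(K+K'))$.
\end{lemm}

\begin{proof}
Put $h=U-V\in[0,\theta]$. We use two independent probes.

The probe $\bar Y$ averages $2^{12}$ copies of $Y$ and rounds the result,
randomly and without bias, to an adjacent multiple of $2^{-11}\theta$. Each
of these two steps contributes at most $2^{-11}\theta y$ to the variance.
So $\bar Y$ has mean $y$ and variance at most $2^{-10}\theta y$. It is
non-zero with probability at most $2^{11}y/\theta$, a function of
$\theta$-norm $O(1)$.

The probe $S$ applies the pool and returns $\theta$ if the node is not
selected. Otherwise it computes the average $\bar U$ of $(96M)^2$ copies of
$\hat U$ and returns $\bar U-Z$ clipped to $[0,\theta]$. Let
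$\err=|\bar U-U|$ at selected nodes, where its mean is at most
$\theta/(96M)$, and $\err=0$ elsewhere. Since $0\le h\le\min(\theta,U-Z)$,
we have $S\ge h-\err$ everywhere, and $S\le U-Z+\err$ at selected nodes.

Apply both probes along the path and define
\[
 A_t=\bar Y_0+\dots+\bar Y_{t-1},\qquad
 \xi=\min_t(A_t+S_t)\in[0,\theta],\qquad \mu(x)=\E\xi .
\]

\emph{Short stopping times.} Let $\sigma$ satisfy $A_\sigma\le\theta$, and
let $s=\E\sum_{t\le\sigma}y(X_t)=\E[A_\sigma+\bar Y_\sigma]$. Then
\[
 \E\sum_{t<\sigma}y(X_t)-\E A_\sigma=\E[\bar Y_\sigma-y(X_\sigma)]
 \le\Big(\E\sum_{t\le\sigma}(\bar Y_t-y(X_t))^2\Big)^{1/2}
 \le\frac{\sqrt{\theta s}}{32}.
\]
As $y\le2\theta$, we get $s\le3\theta+\sqrt{\theta s}/32$, and so
$s\le4\theta$. With (\ref{eq::doob}) this gives
\begin{equation}\label{eq::short}
 \E\sum_{t<\sigma}y(X_t)\le\E A_\sigma+\theta/16,\qquad
 D(\sigma)\le5\theta .
\end{equation}

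\emph{Upper bound on $\mu$.} The optimal rule $\tau$ of the pool looks at
neither $\bar Y$ nor $\bar U$. By (\ref{eq::doob}),
\[
 \mu(x)\le\E[A_\tau+S_\tau]\le U(x)-V^p(x)+\theta/96\le h(x)+\theta/8 .
\]

\emph{Lower bound on $\mu$.} Fix $z\in[0,\theta)$. Let $\sigma$ be the first
$t$ such that $A_t+S_t\le z$, or $A_{t+1}>z$, or $X_t$ is a leaf. Then
$A_\sigma\le z$. Since $V(x)\ge\E V(X_\sigma)$, (\ref{eq::doob}) and
(\ref{eq::short}) give
\[
 h(x)\ \le\ \E\Big[\sum_{t<\sigma}y(X_t)+h(X_\sigma)\Big]
 \ \le\ \E[A_\sigma+h(X_\sigma)]+\theta/16 .
\]
If $\xi\le z$ then, as $A_t$ is non-decreasing, $A_\sigma+S_\sigma\le z$,
and so $A_\sigma+h(X_\sigma)\le z+\err_\sigma$. If $\xi>z$ we use
$A_\sigma+h(X_\sigma)\le z+\theta$. By (\ref{eq::short}),
$\E\,\err_\sigma\le\E\sum_{t\le\sigma}\err_t\le6M\cdot\theta/(96M)
=\theta/16$. Hence
\[
 \Pr[\xi>z]\ \ge\ (h(x)-\theta/8-z)/\theta .
\]
Integrating over $z$ gives
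$\mu\ge\max(0,h-\theta/8)^2/(2\theta)\ge h^2/(2\theta)-\theta/8$.

\emph{The new approximation.} Let $U'=U-\mu/2+\theta/16$. The two bounds on
$\mu$ give
\[
 0\ \le\ h/2\ \le\ U'-V\ \le\ h-h^2/(4\theta)+\theta/8\ \le\ 7\theta/8 .
\]
Let $\hat U'$ be the average of two copies of $\hat U$, minus $\xi/2$, plus
$\theta/16$. It has mean $U'$ and variance at most
$\theta^2/2+\theta^2/16\le(7\theta/8)^2$.

At a leaf let $Y'=0$. At an inner node draw $\bar Y$ and $S$, and let
$\xi_1$ be a sample of $\xi$ started from a random child. Then
$\xi_0=\min(S,\bar Y+\xi_1)$ is a sample of $\xi$ at the node itself. Put
$\Delta=\xi_1-\xi_0$ and $Y'=\bar Y+\Delta/2$. The mean of $Y'$ is
$y'=y+(P\mu-\mu)/2=U'-PU'$. Since $\Delta\ge-\bar Y$, we have
$Y'\ge\bar Y/2\ge0$, $y'\ge y/2$ and $|\Delta|\le\Delta+2\bar Y=2Y'$. Also
$|\Delta|\le\theta$, so $\E\Delta^2\le2\theta y'$. Therefore
\[
 \Var\,Y'\ \le\ 2\Var\,\bar Y+\tfrac12\E\Delta^2
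 \ \le\ (2^{-8}+1)\,\theta y'\ \le\ 2\,(7\theta/8)\,y' .
\]

\emph{Cost.} The cost of drawing $\bar Y$ and $S$ has $\theta$-norm
$O(K'+M^3K)$. A sample of $\xi$ is known at the first $t$ with
$A_{t+1}>\theta$, or at a leaf. By (\ref{eq::short}) it has expected cost
$O(K'+M^3K)$, and so has $\hat U'$. If $\bar Y=0$ and $S=\theta$, then
$Y'=0$ whatever $\xi_1$ is, and we do not sample $\xi_1$. The probability of
the remaining case has $\theta$-norm $O(M)$. The cost of $Y'$ thus has
$\theta$-norm $O(M^4(K+K'))$, and its $(7\theta/8)$-norm is no larger.
\end{proof}

\subsection{The Recursion}

\begin{proof}{\bf of Lemma~\ref{lemm::additive}.}
We build $\theta_k$-approximations of cost at most $K_k$ for
$k=0,\dots,J$. The choice $U=\hat U=1$, $Y=0$ is a $\theta_0$-approximation
of cost $O(N+1)$. It is convenient to take $K_0$ of order $(N+1)^5$.

Suppose that levels $0,\dots,k$ are available. Start with the pool that
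selects every node. Let $g$ run through
$k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots$, ending at the first $0$.
For each $g$, apply Lemma~\ref{lemm::thin} with the
$\theta_{k-g}$-approximation and with $r_g=600\cdot3^g$. The parameter
$\theta$ decreases along this sequence, so earlier bounds on size and cost
remain valid. The deficit never exceeds
\[
 \sum_{g=0}^k\frac{30\,\theta_{k-g}}{r_g}
 =\frac{\theta_k}{20}\sum_{g=0}^k\Big(\frac8{21}\Big)^g
 \le\frac{\theta_k}{10},
\]
so the hypothesis of Lemma~\ref{lemm::thin} holds at each step. The last
pool has $\theta_k$-size at most the constant $9\cdot600^2$, and
Lemma~\ref{lemm::refine} yields level $k+1$.

We now bound the cost; $c$ and $c_1$ are large absolute constants. The first
thinning produces a pool of cost $O((N+1)^5r_k^3)\le c^{k+1}K_0$. At a later
step with parameter $g$, the previous parameter is at most $2g+1$, so we may
take $M=9r_{2g+1}^2\le r_g^4$. That step turns a cost $K'$ into at most
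$c^{g+1}(K'+K_{k-g})$. The exponents $g+1$ of one step and of all later
steps sum to at most $3g+1$. Unrolling these bounds and applying
Lemma~\ref{lemm::refine} gives
\[
 K_{k+1}\ \le\ \sum_{g=0}^kc_1^{\,g+1}K_{k-g}.
\]
By induction $K_k\le(2c_1)^kK_0$. Since $J=O(\log(2/\eta))$, $K_J$ is
polynomial in $N$ and $1/\eta$.

All numbers have polynomial length. Indeed the payoffs are multiples of
$L^{-2}$, each refinement multiplies the common denominator of the outputs
by a constant and increases their magnitude by $O(1)$, and the averages in
Lemma~\ref{lemm::thin} serve only to compute labels. A coin with rational
bias needs an expected constant number of fair bits.

The mean of the final probe $\hat U$ is within $\theta_J$ of the original
value. By Chebyshev's inequality its output is within $5\theta_J\le\eta$ of
that value with probability at least $15/16$. Interrupt it after $16$ times
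the bound on its expected running time; it is still correct with probability
at least $7/8$. The median of $O(\log(2/\gamma))$ runs has the required
confidence.
\end{proof}

\section{Related Work}
\label{sec::related}

Predictability goes back to Genc and Lafortune \cite{GL09}, and its interval
form is due to Grastien \cite{Gra15}. Both are tested on pairs of states. By
Lemma~\ref{lemm::zero}, the interval test decides whether the risk vanishes
for all mission lengths. Probabilistic versions were studied by Bertrand,
Haddad and Lefaucheux \cite{BHL14} and by Chen and Kumar \cite{CK15}. Their
conditions are qualitative: they ask whether errors can be avoided almost
surely, or made arbitrarily unlikely. They do not give the minimal risk when
it is positive.

Niesen and Tchamkerten \cite{NT09} compute the exact trade-off between false
alarms and delay when a bounded stopping time is tracked through noisy
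observations. Their algorithm is exponential in the horizon in general.
Finite-horizon control under partial observation is PSPACE-complete
\cite{PT87}. For monitors of hidden Markov models with thresholds on the
risk of individual traces, van der Maas and Junges \cite{MJ25} show that
finding an erroneous trace is NP-hard.

The closest approximation result is that of Chen and Goldberg \cite{CG18}.
For any stopping problem with a simulator, they obtain additive error $\eta$
in time $\exp(O(\eta^{-2}))N^{O(1/\eta)}$. They also obtain relative error
for maximisation under a moment condition, and ask for general conditions
that allow relative error in minimisation. Theorem~\ref{theo::value}
provides one such class of problems.

Our reduction needs $\eta$ of order $\eps/H$, for which their bound is
exponential. This is why Section~\ref{sec::additive} is included; the
contribution claimed here is the passage to relative error. The ingredients
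of that section have known sources. The pathwise minimum comes from the
duality of Rogers \cite{Rog02} and of Haugh and Kogan \cite{HK04}, and its
iteration from \cite{CG07}. The lower bound on $\mu$ is in the spirit of the
prophet inequalities of Hill and Kertz \cite{HK83}. Sampling coarse levels
often and fine levels rarely is the multilevel principle \cite{Gil08}.

Algorithm~\ref{algo::compress} uses the sensitivity sampling of Langberg and
Schulman \cite{LS10}; what is specific to our setting is the bound on the
total sensitivity through pairs of states. Keeping a small sample for each
word length is also the plan of the counting scheme for non-deterministic
automata of Arenas et al.\ \cite{ACJR21}. By Theorem~\ref{theo::hard}, that
counting problem is a special case of ours. Feng, Liu and Liu \cite{FLL24}
compress likelihood ratios to approximate the total variation distance, with
relative error, for product distributions and fully observed Markov chains.
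For hidden Markov models, Kiefer \cite{Kie18} shows that computing this
distance to a precision given in binary is \#P-hard.

\section{Conclusion}

Over a finite mission, the minimal risk of interval prediction can be
estimated and attained up to a factor $1+\eps$ in randomised polynomial
time, even when it is exponentially small. Two facts make this possible. A
two-sided loss ties the risk to the total confusion, and the confusion is
governed by pairs of states.

Three questions remain. The degree of the polynomial is large, mostly
because of Section~\ref{sec::additive}; the factor-two predictor of
Lemma~\ref{lemm::two} and the estimate (\ref{eq::ratio}) do not use that
section. The running time is polynomial in $H$, and we do not know what can
be achieved in time polynomial in $\log H$. Finally, the algorithms are
randomised, and a deterministic scheme would also give one for counting the
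words of a non-deterministic automaton.

\end{document}
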